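\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Optimal Multifidelity Approximate Bayesian Computation\\ on a Finite Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multifidelity approximate Bayesian computation (ABC) saves time by simulating an expensive model for only a random subset of parameter proposals. The known optimal continuation probabilities minimise an asymptotic variance, and can be arbitrarily poor on a finite budget. We determine the shortest valid confidence interval for an ABC posterior expectation that any adaptive allocation of the budget can produce. The upper and lower bounds are non-asymptotic. They agree up to an absolute constant at every confidence level above $90\%$, and their ratio tends to one at high confidence and precision, uniformly over models and costs, including where the normal approximation fails. The result allows any number of low-fidelity models, run in any order, and known error bounds. For two fidelities we recover the asymptotic optimum as a limit and solve an example with rare misclassifications explicitly. For finite outputs, a short burn-in attains the optimum without prior knowledge of the models' accuracy.
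\end{abstract}

\section{Introduction}

Stochastic models in the sciences are often easy to simulate but have no tractable likelihood. Approximate Bayesian computation (ABC) calibrates them by keeping the parameter proposals whose simulations fall near the data, so its accuracy is limited by the simulation time available. Lazy ABC~\cite{Prangle} saves time by abandoning unpromising simulations. The multifidelity ABC of Prescott and Baker~\cite{PB} lets a cheap model accept or reject each proposal, and checks the decision against the expensive model with probability $\eta_1$ or $\eta_2$, respectively.

The main result of~\cite{PB} is the pair $(\eta_1,\eta_2)$ that minimises the product of variance and cost as the sample size tends to infinity. That paper observes that the limit can mislead when misclassifications are rare, which is when the cheap model is most useful. It leaves open the choice of continuation probabilities for a fixed budget, together with the use of several low-fidelity models, the use of known error bounds, and guarantees for adaptive tuning.

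Later work has combined the method with sequential and multilevel Monte Carlo~\cite{PBsmc,Warne}, used the cheap model as a filter~\cite{Cao}, and optimised over general allocation functions~\cite{PWB}. Similar allocations arise in two-phase sampling~\cite{Gilbert} and in prediction-powered inference with one or several predictors~\cite{Angelopoulos,Brawand,Cowen}. The optimal allocations in these papers minimise a variance or a mean squared error. Intervals valid at finite sample sizes can be built from the same weights by betting~\cite{Csillag}, and labelling probabilities for such betting tests are studied in~\cite{Zhou}.

The closest results on optimal interval length concern independent observations, with no allocation to choose. Shekhar and Ramdas~\cite{Shekhar} give a non-asymptotic lower bound in terms of Kullback--Leibler (KL) divergence, which loses a constant factor. Deep, Bassamboo and Juneja~\cite{Deep} identify the exact limiting length through a KL ball, also under random costs, for a fixed distribution and for methods whose endpoints converge. A limit at a fixed distribution cannot describe misclassification rates that are of the order of the reciprocal of the budget.

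In this paper we solve the finite-budget problem with a sharp constant, uniformly in the distribution and over all adaptive allocations. Sections~\ref{s:abc} and~\ref{s:rules} set up the problem. Section~\ref{s:perf} states the main result, Theorem~\ref{t:main}, and shows when it reduces to the criterion of~\cite{PB}. Section~\ref{s:example} gives the optimal pair $(\eta_1,\eta_2)$ in an example where that criterion fails. Section~\ref{s:impl} learns the optimal rule from a burn-in, and Section~\ref{s:end} discusses limitations. The longer proofs are in the appendices.

\section{ABC and honest intervals}
\label{s:abc}

We collect everything that could be computed for one proposal in a random vector $z=(z_1,\dots,z_J)$ with standard Borel coordinates. In the basic case, $z_1=(\theta,\tilde y)$ is a draw from the prior with its low-fidelity simulation, and $z_2=y$ is a coupled high-fidelity simulation. Further coordinates may hold other models, partial simulations or replicates. Two known functions $w(z),F(z)\in[0,1]$ give the ABC weight, such as $\mathbb I(d(y,y_{\rm obs})<\epsilon)$, and the quantity of interest. If $z$ has law $Q$, the ABC posterior expectation is
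\[
 \mu(Q)=\E_Q(wF)/Z_Q,\qquad Z_Q=\E_Q(w).
\]

What is known in advance is described by a convex set $\M$ of laws. We assume that each has $Z_Q>0$ and is absolutely continuous with respect to a common probability measure $\nu$. A known prior, bounds on the false positive and false negative probabilities, almost sure bounds on the discrepancy between models, and exchangeability of replicates are all convex constraints. The true law is $P\in\M$. We write $\mu=\mu(P)$ and $Z=Z_P$, and $\E$ denotes expectation under $P$.

Coordinates are computed one at a time. The permitted orders form a set of sequences of distinct indices, closed under taking prefixes and containing at least one complete sequence. A \emph{record} $h=(\sigma,z_\sigma)$ is a permitted sequence together with the values found. Its cost $T(h)$ is a known function, so random run times are treated as part of $z$. The cost is zero for the empty record, does not decrease when a record is extended, and lies in $[c_{\min},\bar c]$ for non-empty records, where $c_{\min}>0$.

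An \emph{algorithm with budget $B$} has access to independent copies of $z$. At each step it uses all previous results, and its own random numbers, to start a new record or extend any existing one. The total cost of its records never exceeds $B$. It returns a closed interval $\hat I$, and is \emph{honest} if
\[
 \mathbb P_Q\bigl(\mu(Q)\notin\hat I\bigr)\le\delta\qquad\text{for every }Q\in\M.
\]
A point estimate with a guaranteed error bound is a special case. Throughout, we write
\[
 L=\log(1/\delta),\qquad t=L/B.
\]

\section{Multifidelity rules}
\label{s:rules}

\subsection{General rules}

A \emph{rule} $\eta$ treats a single proposal: it extends the empty record one or more times, possibly at random, and then stops. Let $Q^\eta$ be the law of the final record when $z\sim Q$, and let $\E_\eta$ denote expectation under $P^\eta$. Define
\[
 C_\eta=\E_\eta(T),\qquad D_\eta(Q)=\KL(P^\eta\,\|\,Q^\eta),\qquad \Gamma_\eta(Q)=D_\eta(Q)/C_\eta .
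\]
As in Chernoff's sequential design of experiments~\cite{Chernoff}, $\Gamma_\eta(Q)$ is the rate at which the rule gathers evidence against $Q$.

Let $q(h)$ be the density of $z_\sigma$ under $Q$ with respect to its law under $\nu$, and define $p(h)$ likewise. Then $q=\mathrm dQ^\eta/\mathrm d\nu^\eta$ for every rule. Hence $D_\eta(Q)=\E_\eta\log(p/q)$, and both $C_\eta$ and $D_\eta(Q)$ are affine under mixing of rules. We also use the Hellinger distance, $H_\eta(P,Q)^2=\int(\sqrt p-\sqrt q)^2\,\mathrm d\nu^\eta\le D_\eta(Q)$.

Let $\mathbf 1$ be a rule that computes all of $z$. For $0<u<1$, let $\eta[u]$ choose between $\eta$ and $\mathbf 1$ with probabilities proportional to $(1-u)/C_\eta$ and $u/C_{\mathbf 1}$. Write $Q_s=(1-s)Q+sP$. By the above, and by convexity of the KL divergence,
\begin{equation}
\label{e:mix}
 \Gamma_{\eta[u]}(Q)\ge(1-u)\Gamma_\eta(Q)+u\,\KL(P\|Q)/\bar c,
 \qquad \Gamma_\eta(Q_s)\le(1-s)\Gamma_\eta(Q).
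\end{equation}

\subsection{Early acceptance and early rejection}
\label{ss:two}

In the \emph{two-fidelity setting}, $x=z_1$ is computed first and determines $F$, and $z_2$ then reveals $w\in\{0,1\}$. The set $\M$ consists of all $Q\ll\nu$ with $Z_Q>0$, and under $\nu$ both values of $w$ have positive probability given $x$. A rule is now a continuation probability $\eta(x)$.

Put $m(x)=\E(w\mid x)$ and $\Delta=F-\mu$. Let $\tilde c$ be the mean cost of $x$, and $c(x)$ the conditional mean cost of $z_2$. With $\kl$ the divergence between Bernoulli laws and $m_Q=\E_Q(w\mid x)$, the chain rule gives
\begin{equation}
\label{e:chain}
 C_\eta=\tilde c+\E(\eta c),\qquad D_\eta(Q)=\KL(P_x\|Q_x)+\E\bigl[\eta\,\kl(m,m_Q)\bigr],
\end{equation}
provided that $Q$ shares with $P$ the conditional law of $z_2$ given $(x,w)$. The laws that we construct are completed in this way, using $\nu$ where $P$ leaves the conditional law undefined.

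For $\eta>0$, a real function $g(x)$ and a uniform variable $U$, the multifidelity weight
\[
 w_g=g+\frac{\mathbb I(U<\eta)}{\eta}(w-g)
\]
has conditional mean $w$ given $z$. The weight of~\cite{PB} takes $g=\tilde w$, the low-fidelity decision, and its objective for estimating $\mu$ is $\E_\eta(w_{\tilde w}^2\Delta^2)C_\eta$. The second moment is smallest for $g=m$, which gives
\[
 V_\eta=\E\Bigl[\Delta^2m^2+\frac{\Delta^2m(1-m)}{\eta}\Bigr],\qquad
 \phi(\eta)=V_\eta C_\eta,\qquad \phi^\star=\inf_\eta\phi(\eta).
\]
This is the asymptotic criterion of two-phase sampling~\cite{Angelopoulos,Gilbert}. Note that $\phi^\star\le\phi(\mathbf 1)\le Z\bar c$.

\section{Performance on a finite budget}
\label{s:perf}

\subsection{The shortest honest interval}

We measure a rule by the range of posterior expectations that it cannot exclude within the budget:
\begin{equation}
\label{e:W}
 \W_\eta(t)=\operatorname{diam}\{\mu(Q):Q\in\M,\ \Gamma_\eta(Q)\le t\},\qquad \W(t)=\inf_\eta\W_\eta(t).
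\end{equation}
Let $I_\eta$ be the smallest closed interval containing the set in~\eqref{e:W}; it contains $\mu$. For an interval $I\ni\mu$, write $I^\gamma=\mu+\gamma(I-\mu)$. Two lemmas show that $\W$ is stable, although $\mu(Q)$ is a ratio.

\begin{lemma}
\label{l:shrink}
Suppose that $Q\in\M$ and $\KL(P\|Q_u)\le2Z$ for some $u\in[0,1/100]$. Then for $0\le s<1$,
\[
 \mu(Q)-\mu=\gamma\,(\mu(Q_s)-\mu)\quad\text{with}\quad 1\le\gamma\le1+30s/(1-s).
\]
\end{lemma}
\begin{proof}
Put $Z'=Z_{Q_u}$. Data processing gives $2Z\ge\kl(Z,Z')\ge Z\log(Z/Z')-Z$. Hence $Z_Q\ge Z'-uZ\ge(e^{-3}-0.01)Z\ge Z/30$. The identity holds with $\gamma=1+sZ/((1-s)Z_Q)$.
\end{proof}

\begin{lemma}
\label{l:cont}
The infimum in~\eqref{e:W} is attained. If $k\ge1$, $0<u<1$ and $kt\bar c\le2uZ$, then
\[
 \W(kt)\le\Bigl[1+30\Bigl(\frac{k}{1-u}-1\Bigr)\Bigr]\W(t).
\]
\end{lemma}
\begin{proof}
Attainment is part of Lemma~\ref{l:compact}. Let $\eta$ be optimal at $t$, and suppose that $\Gamma_{\eta[u]}(Q)\le kt$. By~\eqref{e:mix}, $\KL(P\|Q)\le2Z$, and $\mu(Q_s)\in I_\eta$ for $1-s=(1-u)/k$. Now apply Lemma~\ref{l:shrink}.
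\end{proof}

\begin{theorem}
\label{t:main}
There is an absolute constant $A$ with the following property. Let $P\in\M$, $0<\rho\le1/100$, and
\begin{equation}
\label{e:cond}
 L\ge A\rho^{-2}\log^2(1/\rho),\qquad B\ge\frac{L\bar c}{\rho Z}.
\end{equation}
\begin{enumerate}
\item[(i)] Every honest algorithm with budget $B$ satisfies
\[
 \mathbb P_P\bigl(|\hat I|\ge(1-A\rho)\W(t)\bigr)\ge1-\rho.
\]
\item[(ii)] For every rule $\eta$ there is an honest algorithm with budget $B$, which applies $\eta[\rho]$ independently to each proposal, such that
\[
 \mathbb P_P\bigl(|\hat I|\le(1+A\rho)\W_\eta(t)\bigr)\ge1-\rho.
\]
The same event has probability at least $1-\rho$ under any $R\in\M$ such that $H_\xi(P,R)^2\le\rho^2tC_\xi/\log(1/\rho)$ for all rules $\xi$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{c:fixed}
There is an absolute constant $A_1$ such that, whenever $\delta\le1/10$ and $B\ge A_1L\bar c/Z$, the infimum over honest algorithms of the $90\%$ quantile of $|\hat I|$ under $P$ lies between $\W(t)/A_1$ and $A_1\W(t)$.
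\end{corollary}
\begin{proof}
Theorem~\ref{t:main} and Corollary~\ref{c:fixed} are proved in Appendix~\ref{a:main}.
\end{proof}

Thus a minimiser of $\W_\eta(L/B)$ is an optimal continuation rule for budget $B$. Revisiting old proposals, or changing the rule during the run, gains at most a factor $1+O(\rho)$. The constants do not depend on $P$, $\M$, $J$, the output spaces or the costs. The second condition in~\eqref{e:cond} asks only that the budget would buy $L/\rho$ expected acceptances at the full price $\bar c$. The algorithm in (ii) is valid for all of $\M$ but, like the optimum in~\cite{PB}, is tuned using $P$. We return to this in Section~\ref{s:impl}.

\subsection{Optimal continuation probabilities}

We now specialise to the two-fidelity setting. The first result expresses the new objective through the weights $w_g$. It is a version, for partly observed proposals, of the duality of Honda and Takemura~\cite{Honda}. The variables on its right-hand side are the prediction-powered e-values of~\cite{Csillag}.

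\begin{lemma}
\label{l:dual}
Let $\eta>0$ and $a\in[0,1]$, and suppose that $\N=\{Q\in\M:\mu(Q)>a\}$ is non-empty. Then
\begin{equation}
\label{e:dual}
 \inf_{Q\in\N}\Gamma_\eta(Q)=\sup_{\lambda\ge0,\;g}\frac{\E_\eta\log\bigl(1-\lambda w_g(F-a)\bigr)}{C_\eta},
\end{equation}
where the argument of the logarithm must be non-negative $\nu^\eta$-almost everywhere. The same holds for $\{\mu(Q)<a\}$ with $\lambda\le0$.
\end{lemma}

\begin{theorem}
\label{t:two}
Let $\varrho=t\bar c/Z\le1/10$ and $\chi=\E(c|\Delta|)$. Then
\[
 Z\W(t)\ge\max\Bigl\{(1-2\varrho^{1/4})\sqrt{8t\phi^\star}-18t\bar c,\ (1-2\varrho)\,t\chi\Bigr\}.
\]
Conversely, for any $\eta>0$ with $\phi(\eta)\le\phi(\mathbf 1)$, the rule
\begin{equation}
\label{e:floor}
 \eta'(x)=\min\Bigl\{1,\ \eta(x)+\sqrt{8tC_\eta/V_\eta}\Bigr\},
\end{equation}
read as $1$ if $V_\eta=0$, satisfies
\[
 Z\W_{\eta'}(t)\le(1-\varrho^{1/4})^{-2}\Bigl(\sqrt{8t\phi(\eta)}+20t\bar c\Bigr).
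\]
\end{theorem}
\begin{proof}
Lemma~\ref{l:dual} and Theorem~\ref{t:two} are proved in Appendix~\ref{a:two}.
\end{proof}

If $B\phi^\star/(L\bar c^2)\to\infty$, then $\W(t)\sim\sqrt{8t\phi^\star}/Z$. So minimising variance times cost is the large-budget limit of minimising $\W_\eta$. If instead $B\phi^\star/(L\chi^2)\to0$, with $\varrho$ small, then every honest algorithm misses that length by an unbounded factor. A second term of this kind is familiar for a single simulator~\cite{Dagum}. Here it is charged at the high-fidelity price even if the cheap model never errs, because its accuracy has to be verified. Equation~\eqref{e:floor} pays for the verification by raising every continuation probability by the same amount.

\section{Example: rare misclassification}
\label{s:example}

When the two terms in Theorem~\ref{t:two} are comparable, neither gives the correct constant. We now compute it for the rules of~\cite{PB}, which look only at $\tilde w$. To impose this restriction, take $z=(\tilde w,w,F)\in\{0,1\}^3$ and allow $F$ to be revealed only as the last step, at no cost. Let $\M$ contain all laws with $Z_Q>0$. Revealing $F$ never hurts, so $\W(t)$ is the minimum of $\W_\eta(t)$ over pairs $(\eta_1,\eta_2)$, and~\eqref{e:chain} holds with $x=(\tilde w,F)$.

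Suppose that, under $P$, the indicator $F$ is a fair coin independent of $(\tilde w,w)$. The strata $\tilde w=1$ and $\tilde w=0$, labelled $k=1,2$, have fixed probabilities $\pi_k>0$ and fixed high-fidelity costs $c_k>0$. Their misclassification rates are $r_k$. Let $t\to0$ with $r_1/t$, $r_2/t$ and $\tilde c/t$ fixed and positive. The law and the costs now vary with the budget, which Theorem~\ref{t:main} permits.

\begin{proposition}
\label{p:example}
Let $\zeta_k\in(0,1)$ be the unique solution of
\begin{equation}
\label{e:zeta}
 \frac{\zeta_k^2}{1-\zeta_k^2}+\frac12\log(1-\zeta_k^2)=\frac{tc_k}{r_k},
 \qquad\text{and put}\qquad \hat\eta_k=\frac1{\zeta_k}\sqrt{\frac{2t\tilde c}{\pi_1}}.
\end{equation}
Then $\W(t)\sim\W_{\hat\eta}(t)\sim S/\pi_1$, where
\[
 S=\sqrt{2t\tilde c\,\pi_1}+\sum_{k=1}^2\frac{\pi_kr_k\zeta_k}{1-\zeta_k^2}.
\]
\end{proposition}
\begin{proof}
The left-hand side of the equation for $\zeta_k$ is $\sum_{j\ge1}(1-\frac1{2j})\zeta_k^{2j}$, which increases from $0$ to $\infty$. Put $\lambda=\sqrt{8t\tilde c/\pi_1}$, so that $\hat\eta_k=\lambda/(2\zeta_k)$.

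Under $\hat\eta$ we have $|\lambda w_{\tilde w}\Delta|\le\zeta_k$ in stratum $k$. Equality holds in the limit for a detected misclassification, which has probability $\pi_k\hat\eta_kr_k$. Since $\Delta=\pm1/2$ is independent of the weight,
\[
 -\E_{\hat\eta}\log(1\mp\lambda w_{\tilde w}\Delta)\sim\frac{\lambda^2\pi_1}{8}-\frac12\sum_k\pi_k\hat\eta_kr_k\log(1-\zeta_k^2).
\]
If $\Gamma_{\hat\eta}(Q)\le t$, then inequality~\eqref{e:weak} of Appendix~\ref{a:two} and~\eqref{e:zeta} give $Z_Q|\mu(Q)-\mu|\le(1+o(1))S/2$. Also $\KL(P\|Q)\le tC_{\hat\eta}/\min_k\hat\eta_k=O(t)$, so $Z_Q\to\pi_1$ uniformly. This proves the upper bound.

For the lower bound, define $Q^\pm$ by multiplying the probabilities of $x$ by $1\pm\lambda\tilde w\Delta$. Set the misclassification rate to $r_k/(1-\zeta_k)$ where a misclassification increases $\pm w\Delta$, and to $r_k/(1+\zeta_k)$ elsewhere. The first term of $D_\eta(Q^\pm)$ in~\eqref{e:chain} is asymptotic to $\lambda^2\pi_1/8=t\tilde c$. Since $\kl(r,br)\sim r(b-1-\log b)$ as $r\to0$, the mean of $\kl(m,m_{Q^\pm})$ over stratum $k$ is asymptotic to $tc_k$. Hence $\Gamma_\eta(Q^\pm)\sim t$, uniformly in $(\eta_1,\eta_2)$. Moreover,
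\[
 \pm\E_{Q^\pm}(w\Delta)=\frac{\lambda\pi_1}4+\frac12\sum_k\frac{\pi_kr_k\zeta_k}{1-\zeta_k^2}+O(t^2)\sim\frac S2 .
\]
Replacing $Q^\pm$ by $Q^\pm_s$ for a suitable $s=o(1)$ makes both laws admissible in~\eqref{e:W} for every pair.
\end{proof}

To leading order, the optimum of~\cite{PB} in this example is $\eta_k^\star=\sqrt{\tilde cr_k/(\pi_1c_k)}$. This is what~\eqref{e:zeta} gives if the series is cut off at its first term, $\zeta_k^2/2$. The finite-budget optimum is therefore always larger. The two agree as $tc_k/r_k\to0$, and differ by a factor of two at $tc_k/r_k\approx1.3$. As $r_k/t\to0$, $\hat\eta_k$ approaches $\sqrt{2t\tilde c/\pi_1}$, which does not depend on $r_k$.

The loss from using $\eta^\star$ is unbounded. Raising the misclassification rate from $r_2$ to $r_2+v(1-r_2)$ on $\{\tilde w=0,F=1\}$ shifts $\mu$ by an amount of order $v$, and has $D_{\eta^\star}\le\eta_2^\star v$ for $v\le1/2$. Taking $v=t\tilde c/\eta_2^\star$ shows that $\W_{\eta^\star}(t)/t$ is at least of order $\sqrt{t/r_2}$. In contrast, $S/t$ stays bounded as $r_2/t\to0$.

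\section{Implementation and estimation of the optimal rule}
\label{s:impl}

We return to the general setting and suppose that $z$ takes finitely many values. Let $K$ be the number of non-empty records. For example, $K=12$ if $z_1=(\tilde w,F)$ and $z_2=w$ with $F$ an indicator. For a record $h$, let $Q(h)$ be the probability that $z$ agrees with $h$. The \emph{path rule} of $h$ computes coordinates in the order of $h$, and stops at the first disagreement or at the end of $h$. Algorithm~\ref{alg} uses these rules for its burn-in, followed by a minimum Hellinger distance fit~\cite{Beran}.

\begin{algorithm}[ht]
\caption{Adaptive multifidelity ABC on a finite budget}
\label{alg}
\begin{algorithmic}
\STATE Input: class $\M$; budget $B$; error probability $\delta$; tolerance $\rho$.
\FOR{each non-empty record $h$}
\STATE Give the path rule of $h$ the budget $B_0=\rho B/K$, and repeat it until less than $\bar c$ remains.
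\STATE Let $n_h$ be the number of runs, and $N_h$ the number that end at $h$.
\ENDFOR
\STATE Choose $\hat P\in\M$ minimising $\Sigma(R)=\sum_hn_h\bigl(\sqrt{N_h/n_h}-\sqrt{R(h)}\bigr)^2$ to within $1$.
\IF{\eqref{e:cond} holds for the law $\hat P$, budget $(1-\rho)B$ and tolerance $2\rho$}
\STATE With these inputs, and an optimal rule for them, run the algorithm of Theorem~\ref{t:main}(ii) on new proposals and return its interval.
\ELSE
\STATE Return $[0,1]$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{t:adapt}
There is an absolute constant $A_2$ with the following property. If $\rho\le1/A_2$ and $L\ge A_2K^2\rho^{-4}\log(1/\rho)$, then Algorithm~\ref{alg} is honest. For every $P\in\M$ with $B\ge L\bar c/(\rho Z)$, it satisfies
\[
 \mathbb P_P\bigl(|\hat I|\le(1+A_2\rho)\W(t)\bigr)\ge1-3\rho.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:adapt}.
\end{proof}

No lower bound on the probability of any record is assumed. In particular, the guarantee holds when misclassifications are so rare that the burn-in sees none.

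\section{Discussion and conclusions}
\label{s:end}

We have shown that $\W(L/B)$ is the accuracy that can be certified with budget $B$, and that one fixed continuation rule suffices to reach it. The same theorem covers several low-fidelity models and known error bounds. The variance criterion of~\cite{PB} is its large-budget limit, and Section~\ref{s:example} shows how the optimal probabilities depart from that limit.

The results have limitations. The constant is sharp as $\delta\to0$ and $L\bar c/(BZ)\to0$, at arbitrary relative rates. At a fixed confidence level we obtain only a constant factor, and our absolute constants are large. Weights, costs and $F$ are assumed bounded. Proposals come from a fixed distribution, so adaptive importance sampling in $\theta$ is outside the comparison. Only simulation time is counted, and the optimisation in~\eqref{e:W} may itself be expensive when there are many models. Finally, Theorem~\ref{t:adapt} needs finitely many outputs. It remains to find which continuous classes admit a uniformly optimal adaptive algorithm.

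\begin{thebibliography}{99}
\small
\bibitem{Angelopoulos} A.~N. Angelopoulos, J.~Eisenstein, J.~Berant, A.~Agarwal and A.~Fisch, \emph{Cost-optimal active AI model evaluation}, arXiv:2506.07949, 2025.
\bibitem{Beran} R.~Beran, \emph{Minimum Hellinger distance estimates for parametric models}, Ann. Statist., 5 (1977), pp.~445--463.
\bibitem{Brawand} N.~Brawand et al., \emph{Active multiple-prediction-powered inference}, arXiv:2605.08429, 2026.
\bibitem{Cao} X.~Cao, S.~Wang and Y.~Zhou, \emph{A multifidelity approximate Bayesian computation with pre-filtering}, arXiv:2602.01770, 2026.
\bibitem{Chernoff} H.~Chernoff, \emph{Sequential design of experiments}, Ann. Math. Statist., 30 (1959), pp.~755--770.
\bibitem{Cowen} C.~Cowen-Breen et al., \emph{Multiple-prediction-powered inference}, arXiv:2603.27414, 2026.
\bibitem{Csillag} D.~Csillag, C.~J. Struchiner and G.~T. Goedert, \emph{Prediction-powered e-values}, arXiv:2502.04294, 2025.
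\bibitem{Dagum} P.~Dagum, R.~Karp, M.~Luby and S.~Ross, \emph{An optimal algorithm for Monte Carlo estimation}, SIAM J. Comput., 29 (2000), pp.~1484--1496.
\bibitem{Deep} V.~Deep, A.~Bassamboo and S.~Juneja, \emph{Asymptotic optimality theory of confidence intervals of the mean}, arXiv:2501.19126, 2025.
\bibitem{Degenne} R.~Degenne and W.~M. Koolen, \emph{Pure exploration with multiple correct answers}, NeurIPS, 2019.
\bibitem{Gilbert} P.~B. Gilbert, X.~Yu and A.~Rotnitzky, \emph{Optimal auxiliary-covariate-based two-phase sampling design for semiparametric efficient estimation of a mean or mean difference, with application to clinical trials}, Stat. Med., 33 (2014), pp.~901--917.
\bibitem{Grunwald} P.~Gr\"unwald, R.~de~Heide and W.~Koolen, \emph{Safe testing}, J. R. Stat. Soc. Ser. B, 86 (2024).
\bibitem{Honda} J.~Honda and A.~Takemura, \emph{An asymptotically optimal bandit algorithm for bounded support models}, COLT, 2010.
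\bibitem{Larsson} M.~Larsson, A.~Ramdas and J.~Ruf, \emph{The numeraire e-variable and reverse information projection}, Ann. Statist., 53 (2025).
\bibitem{Prangle} D.~Prangle, \emph{Lazy ABC}, Stat. Comput., 26 (2016), pp.~171--185.
\bibitem{PB} T.~P. Prescott and R.~E. Baker, \emph{Multifidelity approximate Bayesian computation}, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp.~114--138; arXiv:1811.09550.
\bibitem{PBsmc} T.~P. Prescott and R.~E. Baker, \emph{Multifidelity approximate Bayesian computation with sequential Monte Carlo parameter sampling}, arXiv:2001.06256, 2020.
\bibitem{PWB} T.~P. Prescott, D.~J. Warne and R.~E. Baker, \emph{Efficient multifidelity likelihood-free Bayesian inference with adaptive computational resource allocation}, arXiv:2112.11971, 2021.
\bibitem{Shekhar} S.~Shekhar and A.~Ramdas, \emph{On the near-optimality of betting confidence sets for bounded means}, arXiv:2310.01547, 2023.
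\bibitem{Stengel} B.~von Stengel, \emph{Efficient computation of behavior strategies}, Games Econom. Behav., 14 (1996), pp.~220--246.
\bibitem{Warne} D.~J. Warne, T.~P. Prescott, R.~E. Baker and M.~J. Simpson, \emph{Multifidelity multilevel Monte Carlo to accelerate approximate Bayesian parameter inference for partially observed stochastic processes}, arXiv:2110.14082, 2021.
\bibitem{Zhou} D.~Zhou, J.~Xie and Y.~Liu, \emph{Optimal labelling designs for sequential decisions on language model updates}, arXiv:2611.29416, 2026.
\end{thebibliography}

\appendix

\section{Optimising interval length}
\label{a:main}

Write $M=\log(1/\rho)>4$. The second condition in~\eqref{e:cond} reads $t\bar c\le\rho Z$.

\subsection{Preliminaries}

We use $\exp(v)\le1+v+v^2$ for $v\le1$. We also use the fact that
\begin{equation}
\label{e:second}
 \ell\le M\ \text{ and }\ \E\exp(-\ell)\le1\qquad\text{imply}\qquad\E(\ell^2)\le(M+2)\E(\ell).
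\end{equation}
Indeed, $\exp(-v)-1+v$ is at least $v^2/2$ for $v\le0$, and at least $v^2/(2+v)$ for $v\ge0$. Finally, if two laws $P,R$ are at Hellinger distance $H$, then for bounded $X$,
\begin{equation}
\label{e:hell}
\begin{aligned}
 |\E_RX-\E_PX|&\le2H\sqrt{\E_PX^2}+H^2\sup|X|,\\
 \bigl|\sqrt{\E_RX^2}-\sqrt{\E_PX^2}\bigr|&\le H\sup|X|.
\end{aligned}
\end{equation}
The first bound follows from $r-p=2\sqrt p(\sqrt r-\sqrt p)+(\sqrt r-\sqrt p)^2$, and the second from Minkowski's inequality.

\begin{lemma}
\label{l:compact}
Up to $P$-null sets, the rules form a compact convex set on which $C_\eta$ and $D_\eta(Q_s)$ are continuous and affine, for each $Q\in\M$ and $s>0$. The function $\eta\mapsto\W_\eta(t)$ attains its minimum.
\end{lemma}
\begin{proof}
We use the sequence form of a strategy~\cite{Stengel}. Let $a_\sigma(z)$ be the probability, given $z$, that the rule computes at least the sequence $\sigma$. It depends only on the coordinates that precede the last index of $\sigma$, and
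\[
 a_\sigma\ge0,\qquad \sum_ja_{\sigma j}\le a_\sigma,\qquad\sum_ja_{(j)}=a_\emptyset=1.
\]
Conversely, any such family comes from the rule that continues with $j$ with probability $a_{\sigma j}/a_\sigma$. These families form a closed, bounded, convex subset of a finite power of $L^2(P)$, which is weakly compact.

For a function $f$ of records, $\E_\eta f=\sum_\sigma\E[(a_\sigma-\sum_ja_{\sigma j})f(\sigma,z_\sigma)]$. This is weakly continuous if each $f(\sigma,z_\sigma)$ is square integrable. That is true of $T$, and of $\log(p/q_s)$, because $q_s/p\ge s$ and $\E(q_s/p)\le1$.

By~\eqref{e:mix}, and since $\mu(Q_s)\to\mu(Q)$ as $s\to0$, $\W_\eta(t)$ is the diameter of the set of $\mu(Q_s)$ with $s>0$ and $D_\eta(Q_s)<tC_\eta$. Each such condition is open in $\eta$. So $\W_\eta(t)$ is lower semicontinuous and attains its minimum.
\end{proof}

The next lemma passes from rules to arbitrary algorithms.

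\begin{lemma}
\label{l:inter}
Let $\Phi\ge0$ be a bounded function of records, with $\Phi(\emptyset)=1$ and $\E_\eta\Phi\le1$ for every rule. Then the final records $h_i$ of any algorithm satisfy $\E\prod_i\Phi(h_i)\le1$.
\end{lemma}
\begin{proof}
Working backwards from the longest records, define $\Psi(h)$ as the maximum of $\Phi(h)$ and the values $\E[\Psi(h,j,z_j)\mid h]$ over permitted next indices $j$. Following the maximising choices shows that $\Psi(\emptyset)=\max\{1,\sup_\eta\E_\eta\Phi\}=1$.

Given the algorithm's history, the proposals are independent, and each has law $P$ conditioned on its own record. Each step changes one record, so $\prod_i\Psi(h_i)$ is a supermartingale. There are at most $JB/c_{\min}$ steps, and $\Phi\le\Psi$.
\end{proof}

The last lemma is a bounded form of the reverse information projection~\cite{Grunwald,Larsson}.

\begin{lemma}
\label{l:ripr}
For a rule $\eta$ and a non-empty convex set $\N\subseteq\M$, there is a function $e$ of records with $0\le e\le1/\rho$ such that
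\[
 \sup_{Q\in\N}\E_{Q^\eta}(e)\le1,\qquad\E_\eta(1/e)\le1,\qquad\E_\eta\log e=\inf_{Q\in\N}D_\eta(Q_\rho).
\]
\end{lemma}
\begin{proof}
The functions $f=(1-\rho)q/p+\rho$, for $Q\in\N$, form a convex set with $f\ge\rho$ and $\E_\eta f\le1$. Their logarithms are therefore uniformly integrable. Take a maximising sequence $f_n$ for $\E_\eta\log f=-D_\eta(Q_\rho)$. Comparison with $(f_n+f_k)/2$ shows that
\[
 \E_\eta\log\cosh\bigl(\tfrac12\log(f_n/f_k)\bigr)\to0 .
\]
So $\log f_n$ is Cauchy in probability, and a subsequence of $f_n$ converges almost surely to some $f^\star\ge\rho$. We have $\E_\eta f^\star\le1$, and $\E_\eta\log f^\star$ equals the supremum.

For any $f$ in the set and $0<u<1$, Fatou's lemma gives $\E_\eta\log(1+u(f/f^\star-1))\le0$. Dividing by $u$ and letting $u\downarrow0$ gives $\E_\eta(f/f^\star)\le1$, by monotone convergence. Jensen's inequality gives $\E_\eta(1/f^\star)\ge1$, so $\E_\eta[q/(pf^\star)]\le1$. Take $e=1/f^\star$ where $p>0$, and $e=0$ elsewhere.
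\end{proof}

\subsection{The lower bound}

We prove Theorem~\ref{t:main}(i). As in~\cite{Degenne}, we treat each possible answer separately, using a mixture of alternatives that is hard for every rule. We may assume that $\W(t)>0$. Put $\gamma=1+300\rho$ and $W=\W(t)/\gamma$, and fix a closed interval $I\ni\mu$ with $|I|<W$.

\emph{Choice of alternatives.} For any rule $\eta$ we have $|I^\gamma|<\W_{\eta[\rho]}(t)$. So some $Q\in\M$ has $\Gamma_{\eta[\rho]}(Q)\le t$ and $\mu(Q)\notin I^\gamma$. By~\eqref{e:mix}, $\KL(P\|Q)\le Z$ and
\[
 \Gamma_\eta(Q_{5\rho})\le\frac{1-5\rho}{1-\rho}\,t<(1-4\rho)t .
\]
Lemma~\ref{l:shrink} gives $\mu(Q_{5\rho})\notin I$. By Lemma~\ref{l:compact}, finitely many laws $Q^1,\dots,Q^n$ of this form $Q_{5\rho}$ suffice for all rules. The vectors $(D_\eta(Q^k)-(1-4\rho)tC_\eta)_{k\le n}$ then form a compact convex set that misses the non-negative orthant. A separating hyperplane gives a probability vector $(\alpha_k)$ such that the function $\ell=\sum_k\alpha_k\log(p/q^k)$ satisfies
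\[
 \E_\eta\ell\le(1-4\rho)tC_\eta\qquad\text{for every rule }\eta.
\]

\emph{Concentration.} We have $\ell\le M$, and $\E_\eta\exp(-\ell)\le1$ by the arithmetic--geometric mean inequality. Put $X=\ell-(1-3\rho)tT$. By~\eqref{e:second} and $t\bar c\le1$,
\[
 \E_\eta X\le-\rho tC_\eta,\qquad\E_\eta X^2\le2(M+2)tC_\eta+2tC_\eta\le4MtC_\eta .
\]
With $b=\rho/(4M)$ it follows that $\E_\eta\exp(bX)\le1$ for every rule. Let $\Lambda=\sum_i\ell(h_i)$, summed over the algorithm's final records. The budget gives $t\sum_iT(h_i)\le L$. Lemma~\ref{l:inter} and Markov's inequality therefore yield
\[
 \mathbb P_P\bigl(\Lambda>(1-2\rho)L\bigr)\le\exp(-\rho^2L/(4M)).
\]

\emph{Change of measure.} By honesty, the event $\mathcal E=\{\hat I\subseteq I\}$ has probability at most $\delta$ under each $Q^k$. The likelihood ratio of the whole run is $\prod_iq^k(h_i)/p(h_i)$. The arithmetic--geometric mean inequality gives $\E[\exp(-\Lambda)\mathbb I(\mathcal E)]\le\delta$. Hence
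\begin{equation}
\label{e:oneI}
 \mathbb P_P(\hat I\subseteq I)\le\exp(-2\rho L)+\exp(-\rho^2L/(4M))\le2\exp(-\rho^2L/(4M)).
\end{equation}

\emph{Union over answers.} An interval that contains $\mu$ and has length at most $(1-2\rho)W$ lies in an interval $I\ni\mu$ of length $(1-\rho)W$ whose left endpoint is $\mu-j\rho W$, for an integer $0\le j\le1/\rho-1$. By~\eqref{e:oneI} and honesty at $P$,
\[
 \mathbb P_P\bigl(|\hat I|\le(1-2\rho)W\bigr)\le\delta+\frac2\rho\exp(-\rho^2L/(4M)).
\]
This is at most $\rho$ if $A$ is large enough. \qed

\subsection{The upper bound}

We prove Theorem~\ref{t:main}(ii). Put $\xi=\eta[\rho]$ and $I=I_\eta^\gamma$, now with $\gamma=1+1140\rho$. We claim that
\begin{equation}
\label{e:sep}
 \Gamma_\xi(Q_\rho)\ge(1+17\rho)t\qquad\text{whenever }Q\in\M\text{ and }\mu(Q)\notin I .
\end{equation}
If the inequality fails, then~\eqref{e:mix} gives $\KL(P\|Q_\rho)\le2Z$ and
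\[
 \Gamma_\eta(Q_{19\rho})\le\frac{(1-19\rho)(1+17\rho)}{(1-\rho)^2}\,t\le t .
\]
Then $\mu(Q_{19\rho})\in I_\eta$, and Lemma~\ref{l:shrink} gives $\mu(Q)\in I$. This proves the claim.

\emph{The algorithm.} The laws in $\M$ with $\mu(Q)$ above $I$ form a convex set, as do those with $\mu(Q)$ below $I$. For each of these sets that is non-empty, take $e$ from Lemma~\ref{l:ripr} for the rule $\xi$, and put $e'=(1-\rho)e+\rho$. Apply $\xi$ to new proposals until less than $\bar c$ of the budget remains. Return $I$ if $\prod_ie'(h_i)\ge1/\delta$ for each such set, and return $[0,1]$ otherwise.

If $\mu(Q)\notin I$, then one of the products is a non-negative supermartingale under $Q$. So $I$ is returned with probability at most $\delta$, and the algorithm is honest.

\emph{Length.} Fix one of the sets and let $G=\E_\xi\log e$. By~\eqref{e:sep}, $G\ge(1+17\rho)tC_\xi$. We have $|\log e'|\le\min\{M,|\log e|\}$ and, by concavity, $\E_\xi\log e'\ge(1-\rho)G$. Put $X=\log e'-(1+3\rho)tT$. Using~\eqref{e:second} and $t\bar c\le\rho$,
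\[
 |X|\le2M,\qquad\E_\xi X\ge\Bigl(\frac{14\rho}{1+17\rho}-\rho\Bigr)G\ge6\rho G,\qquad\E_\xi X^2\le4MG .
\]
Let $R$ be as in the theorem; this includes $R=P$. Then $H_\xi(P,R)^2\le\rho^2G/M$, and~\eqref{e:hell} gives
\[
 \E_{R^\xi}X\ge(6\rho-4\rho-2\rho^2)G\ge\rho G,\qquad\E_{R^\xi}X^2\le4(1+\rho)^2MG\le5MG .
\]
Hence $\E_{R^\xi}\exp(-bX)\le1$ for $b=\rho/(5M)$. By optional stopping, $\sum_iX(h_i)>-\rho L$ except with probability $\exp(-\rho^2L/(5M))$, which is at most $\rho/2$ for large $A$. The run spends at least $B-\bar c$, so outside this exceptional event
\[
 \sum_i\log e'(h_i)\ge(1+3\rho)(L-\rho)-\rho L\ge L .
\]
A union bound over the two sets completes the proof. \qed

\subsection{Fixed confidence levels}

We prove Corollary~\ref{c:fixed}. Fix $\rho=\min\{1/100,1/(2A)\}$. Lemma~\ref{l:cont} with $u=1/2$ gives $\W(kt)\le60k\W(t)$ when $k\ge1$ and $kt\bar c\le Z$. The upper bound follows from Theorem~\ref{t:main}(ii) at level $\delta^k$, for a large absolute constant $k$.

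For the lower bound, suppose that an honest algorithm has $\mathbb P_P(|\hat I|\le v)\ge0.9$. Run $n$ independent copies, and return the convex hull of the points covered by more than half of the intervals, or $\{0\}$ if there are none. This algorithm has budget $nB$ and error probability at most $2^n\delta^{n/2}\le\delta^{n/6}$, which corresponds to $t/6$ in place of $t$.

Under $P$, each copy lies in $[\mu-v,\mu+v]$ with probability at least $0.8$. By Markov's inequality, more than half do so with probability at least $0.6$, and the output then has length at most $2v$. For $n$ large, Theorem~\ref{t:main}(i) gives $2v\ge\W(t/6)/2\ge\W(t)/720$. \qed

\section{Link between interval length and variance}
\label{a:two}

For $e\ge0$, the bound $\log v\le v-1$ applied to $eq/p$ gives $\E_\eta\log e\le D_\eta(Q)+\E_{Q^\eta}e-1$. Since $w_g$ has conditional mean $w$, it follows that
\begin{equation}
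\label{e:weak}
 \lambda Z_Q(\mu(Q)-a)\le D_\eta(Q)-\E_\eta\log\bigl(1-\lambda w_g(F-a)\bigr)
\end{equation}
for all real $a$ and $\lambda$ for which the argument of the logarithm is non-negative $\nu^\eta$-almost everywhere. The chain rule gives $D_\eta(Q)\ge(\inf\eta)\KL(P\|Q)$. We also use
\begin{equation}
\label{e:psi}
 v-\log(1+v)\le\frac{v^2}{2(1-|v|)}\qquad(|v|<1).
\end{equation}

\subsection{Proof of Lemma~\ref{l:dual}}

The left-hand side of~\eqref{e:dual} is at least the right-hand side, by~\eqref{e:weak}. For the converse, take $e$ from Lemma~\ref{l:ripr} and put $\bar e(z)=(1-\eta)e(x)+\eta e(z)$. Then $\E_Q\bar e\le1$ for all $Q\in\M$ with $\E_Q[w(F-a)]>0$. This single linear constraint is strictly feasible. Lagrange duality therefore gives $\lambda\ge0$ with $\E_Q[\bar e+\lambda w(F-a)]\le1$ for all $Q\in\M$. Thus $\bar e\le1-\lambda w(F-a)$ $\nu$-almost everywhere.

Increase $e$ on complete records until equality holds. Where $\lambda(F-a)\ne0$, define $g$ by $e(x)=1-\lambda g(F-a)$. Solving for $e(z)$ shows that $e=1-\lambda w_g(F-a)$ there. Elsewhere $\bar e=1$, and replacing $e$ by $1$ does not decrease $\E_\eta\log e$, by Jensen's inequality. So the right-hand side of~\eqref{e:dual} is at least $\inf_\N\Gamma_\eta(Q_\rho)$.

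Fix $Q^0\in\N$ and put $u=2\rho/\E_{Q^0}[w(F-a)]$. For small $\rho$ and any $Q\in\N$, the law $(1-u)Q_\rho+uQ^0$ lies in $\N$, and its value of $D_\eta$ is at most $D_\eta(Q_\rho)-\log(1-u)$. Letting $\rho\to0$ proves~\eqref{e:dual}. The other side follows on replacing $F$ and $a$ by $1-F$ and $1-a$. \qed

\subsection{Proof of Theorem~\ref{t:two}}

\emph{Upper bound.} Put $\lambda=\min\{1/2,\sqrt{2tC_\eta/V_\eta}\}$, so that $\eta'=\min\{1,\eta+2\lambda\}\ge2\lambda$. Under $\eta'$, the variable $\lambda w_m\Delta$ has mean zero. Its absolute value is at most $\lambda$ on unchecked proposals and $\lambda/\eta'$ on checked ones. By~\eqref{e:psi},
\begin{align*}
 -\E_{\eta'}\log(1\mp\lambda w_m\Delta)
 &\le\frac{\lambda^2}2\E\Bigl[\Delta^2m^2\Bigl(\frac{1-\eta'}{1-\lambda}+\frac{\eta'}{1-\lambda/\eta'}\Bigr)+\frac{\Delta^2m(1-m)}{\eta'-\lambda}\Bigr]\\
 &\le(1+4\lambda)\lambda^2V_\eta/2,
\end{align*}
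where we used $\eta'-\lambda\ge(1-\lambda)\eta$. Suppose that $\Gamma_{\eta'}(Q)\le t$. Since $C_{\eta'}\le C_\eta+2\lambda\bar c$, inequality~\eqref{e:weak} with $a=\mu$ gives
\[
 Z_Q|\mu(Q)-\mu|\le\frac{tC_\eta}\lambda+2t\bar c+\frac{(1+4\lambda)\lambda V_\eta}2\le\sqrt{2t\phi(\eta)}+10t\bar c .
\]
For the last step, substitute $\lambda$, noting that $V_\eta\le8tC_\eta$ if $\lambda=1/2$. Also
\[
 \KL(P\|Q)\le\frac{tC_{\eta'}}{2\lambda}\le\sqrt{t\phi(\eta)/8}+2t\bar c\le Z\sqrt\varrho,
\]
because $\phi(\eta)\le Z\bar c$ and $\varrho\le1/10$. Applying~\eqref{e:hell} to $X=\sqrt w$ gives $Z_Q\ge(1-\varrho^{1/4})^2Z$, and the bound follows.

\emph{First lower bound.} We may assume that $\phi^\star>0$. Fix any rule $\eta$ and put
\[
 v(\lambda)=\E\Bigl[\Delta^2m^2+\frac{\Delta^2m(1-m)}{\eta+\lambda}\Bigr]>0 .
\]
By continuity there is $\lambda\in(0,1)$ with $\lambda^2v(\lambda)=2(1-\lambda)tC_\eta$. Write $S=\lambda v(\lambda)$, so that $\lambda S\le2t\bar c$. With $\kappa=\lambda\Delta/(\eta+\lambda)$, define $Q^\pm$ by
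\[
 \frac{\mathrm dQ_x^\pm}{\mathrm dP_x}=1\pm\lambda\Delta m,\qquad m_{Q^\pm}=m\pm\kappa m(1-m).
\]
These are probability laws, since $\E(\Delta m)=0$ and $|\kappa|\le1$. The conditional likelihood ratio of $w$ is $1\pm\kappa(w-m)$, and $1-|\kappa|\ge\eta/(\eta+\lambda)$. So~\eqref{e:chain} and~\eqref{e:psi} give
\[
 D_\eta(Q^\pm)\le\frac{\lambda^2v(\lambda)}{2(1-\lambda)}=tC_\eta .
\]
Direct expansion gives $\pm\E_{Q^\pm}(w\Delta)\ge(1-\lambda)S>0$, and in particular $Q^\pm\in\M$. Since $\E[\kappa^2m(1-m)]\le S$, the Cauchy--Schwarz inequality gives $Z_{Q^\pm}\le(1+\lambda)(Z+\sqrt{ZS})$. Therefore
\begin{equation}
\label{e:S}
 Z\W_\eta(t)\ge\frac{2S}{1+\sqrt{S/Z}}-8t\bar c .
\end{equation}

The rule $\min\{1,\eta+\lambda\}$ shows that $\phi^\star\le(1+\lambda)v(\lambda)(C_\eta+\lambda\bar c)$. By the choice of $\lambda$, $2tC_\eta v(\lambda)=S^2+2tC_\eta S$. Hence
\[
 2t\phi^\star\le(1+\lambda)(S^2+4t\bar cS)\le S^2+10t\bar cS ,
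\]
so that $S\ge S_0=(\sqrt{2t\phi^\star}-5t\bar c)_+$. The right-hand side of~\eqref{e:S} increases with $S$, and $S_0/Z\le\sqrt{2\varrho}$. Substituting $S_0$ gives the bound.

\emph{Second lower bound.} Keep the law of $x$, put $s(x)=1-\exp(-tc(x))$, and take
\[
 m_{Q^\pm}=(1-s)m+s\,\mathbb I(\pm\Delta>0).
\]
Then $\kl(m,m_{Q^\pm})\le-\log(1-s)=tc$, so $\Gamma_\eta(Q^\pm)\le t$ for every rule. The numbers $\pm\E_{Q^\pm}(w\Delta)$ are non-negative, and their sum is $\E(s|\Delta|)\ge(1-\varrho/2)t\chi$. Finally, $0<Z_{Q^\pm}\le Z+t\bar c=(1+\varrho)Z$. \qed

\section{Analysis of the burn-in}
\label{a:adapt}

We prove Theorem~\ref{t:adapt}. Given the burn-in, the second phase is honest whatever the value of $\hat P$. So Algorithm~\ref{alg} is honest, and it remains to bound the length.

\emph{Path rules control all rules.} Let $C_h$ be the mean cost under $P$ of the path rule of $h$. For a rule $\xi$, let $s_\xi(h)$ be its probability of ending at $h$ when $z$ agrees with $h$. Draw the rule's random numbers in advance, independently of $z$. With probability $s_\xi(h)$ they make it follow $h$ to its end, and it then costs at least as much as the path rule for every $z$. Thus $s_\xi(h)C_h\le C_\xi$. With $d_h=\bigl(\sqrt{P(h)}-\sqrt{\hat P(h)}\bigr)^2$, this gives
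\begin{equation}
\label{e:paths}
 H_\xi(P,\hat P)^2=\sum_hs_\xi(h)d_h\le C_\xi\sum_h\frac{d_h}{C_h}\qquad\text{for every rule }\xi .
\end{equation}

\emph{Accuracy of $\hat P$.} We have $B_0/\bar c\ge L/K\ge4$. Put $n_h^0=B_0/(2C_h)$. If $n_h<n_h^0$, then the first $\lfloor n_h^0\rfloor$ runs of the path rule cost more than $3B_0/4$. Their total cost has mean at most $B_0/2$ and variance at most $\bar cB_0/2$. By Chebyshev's inequality, the event $\mathcal E=\{n_h\ge n_h^0\text{ for all }h\}$ fails with probability at most $8K\bar c/B_0\le8K^2/L\le\rho/4$.

Wald's identities give $\E(n_h)\le2n_h^0$ and $\E[(N_h-n_hP(h))^2]\le2n_h^0P(h)$. On $\mathcal E$,
\[
 \Sigma(P)\le\sum_{h:P(h)>0}\frac{(N_h-n_hP(h))^2}{n_h^0P(h)},
\]
and the right-hand side has mean at most $2K$. So, with probability at least $1-\rho/2$, both $\mathcal E$ and $\Sigma(P)\le8K/\rho$ hold. We work on this event. Then
\[
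 \sum_hn_hd_h\le2\Sigma(P)+2\Sigma(\hat P)\le34K/\rho .
\]
Since $1/C_h\le2n_h/B_0$, equation~\eqref{e:paths} yields
\begin{equation}
\label{e:close}
 H_\xi(P,\hat P)^2\le\frac{68K^2}{\rho^2L}\,tC_\xi\le\frac{\rho^2tC_\xi}{M}\qquad\text{for every rule }\xi .
\end{equation}

\emph{The second phase.} Use hats for quantities computed under $\hat P$, and put $t'=t/(1-\rho)$. Applying~\eqref{e:hell} to $\sqrt T$ and $\sqrt w$, with~\eqref{e:close} and $t\bar c\le\rho Z$, gives
\[
 \hat C_\xi\ge(1-\rho)^2C_\xi,\qquad\hat Z\ge(1-\rho)^2Z .
\]
So~\eqref{e:cond} holds at both $P$ and $\hat P$, with budget $(1-\rho)B$ and tolerance $2\rho$. Each of the two laws also satisfies the Hellinger condition of Theorem~\ref{t:main}(ii) relative to the other. Part (ii), tuned to $\hat P$ and run under $P$, shows that
\[
 |\hat I|\le(1+2A\rho)\hat\W(t')
\]
with conditional probability at least $1-2\rho$.

To compare $\hat\W$ with $\W$, consider the algorithm of part (ii) tuned to $P$, with an optimal rule, and run it under $\hat P$. It is honest, so part (i) at $\hat P$ applies to it as well. The two conclusions hold together with probability at least $1-4\rho>0$, and hence
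\[
 (1-2A\rho)\hat\W(t')\le(1+2A\rho)\W(t').
\]
Finally, Lemma~\ref{l:cont} with $u=\rho$ and $k=1/(1-\rho)$ gives $\W(t')\le(1+90\rho)\W(t)$. Combining the last three bounds proves the theorem. \qed

\end{document}
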